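# The Worst-Case Cost of Missing Labels in Amplitude Estimation and Detection from Binary Quantized Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signal of known shape, length $K$ and unknown bounded amplitude is observed by $N$ binary quantizers, and the time labels are lost. The worst-case cost of this loss is studied over all bounded shapes with power bounded below and all bounded thresholds. The noise may have any positive analytic density, such as the Gaussian. For $N$ above a constant, the best accuracy that can be guaranteed with two candidate amplitudes is shown to be of order $\min\{(NK)^{-1/4},(K/N)^{1/2}\}$, against $(NK)^{-1/2}$ with labels. For longer lists, the rate is found up to a factor $\sqrt{\ln K}$. Under any prior, the labels carry at most $\frac14\ln(K\min\{N,K^2\})+O(1)$ nats about the amplitude, and this bound is attained up to $O(\ln\ln K)$.

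Furthermore, for fixed $K$ and in the weak-signal limit, the worst-case fraction of the detection error exponent retained by the better of the two signal polarities is exactly $\sin^2(\pi/2K)$. All of these limits are exhibited by one example, a sinusoid whose thresholds are in quadrature with it.

## I. Introduction

Time stamps in a sensor network can be destroyed by spoofing or by random delays, and they are sometimes omitted to save bandwidth. The fusion center then receives the samples in an unknown order. A designer who cannot choose the signal or the thresholds needs to know how much accuracy can still be promised.

Inference from unlabeled samples has been studied in several forms. In [2], a location parameter is estimated from unlabeled quantized data. In [3], uniqueness is established for noiseless random linear measurements. In [4], [5], thresholds for permutation recovery are derived under Gaussian designs, and in [6] detection and estimation are treated under the same designs. In [7], error exponents are obtained for two simple hypotheses on a fixed alphabet as the number of samples grows. In [8], a randomly permuted product distribution is compared with its i.i.d. counterpart, and with a copy in which one coordinate is changed. In [9], the stability of recovering a point set from sorted projections is quantified.

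The closest work is that of Wang *et al.* [1], whose model is used here. They exhibit designs with a two-fold ambiguity, derive two initial points from a second moment, and refine them by alternating maximization. In their simulations, unlabeled estimators and detectors approach the labeled ones as $N$ grows. Their benchmark for estimation is the labeled Cramér–Rao bound, which does not reflect the missing labels. To our knowledge, neither a guarantee valid for all designs nor a matching lower bound has been given for this model.

Because of the ambiguity, we let an estimator return a list of $L\ge2$ amplitudes (see [10] for list estimation in general). Under the assumptions of Section II, the contributions are as follows.

- First, the worst-case accuracy is determined for $N$ above a constant (Propositions 2 and 4). The bounds agree up to constants for every fixed $L$, and up to $\sqrt{\ln K}$ for all $L$. The initial points of [1], with a wider clipping interval, turn out to be already rate-optimal when $K\le N\le K^3$.
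- Second, although the labels have entropy $\ln K!$, at most $\frac34\ln K+O(1)$ nats of it concern the amplitude, again for $N$ above a constant. The coefficient $\frac34$ is the best possible (Proposition 5).
- Third, the worst-case weak-signal detection loss is found with its exact constant (Proposition 7).

Several ideas are borrowed. The second-moment identity is from [1]. Counting projections, with regular polygons as extremal sets, is classical in discrete tomography [11], [12]. The core of Proposition 6 is the maximal angle of the Schur cone [13]. Fourth-root rates and moment matching are familiar from i.i.d. mixtures [14], [15]. The main new tools are a convex statistic adapted to a pilot sample (Proposition 2) and a comparison of two permuted product distributions in which all $K$ coordinates differ (Proposition 3).

The paper is organized as follows. Section II states the model, and Section III collects preliminary facts and the example. Estimation is treated in Section IV and detection in Section V. Section VI concludes.

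*Notation:* $\|\cdot\|$ is the Euclidean norm, and $d(\mathbf x,\mathbf y)=\min_{\boldsymbol\Pi}\|\mathbf x-\boldsymbol\Pi\mathbf y\|$, where the minimum is over permutation matrices. Scalar functions act on vectors entrywise. $\mathcal B(n,u)$ is the binomial distribution, TV is total variation distance, and $T_K$ is the Chebyshev polynomial, so that $T_K(\cos\omega)=\cos K\omega$. Throughout,
$$\epsilon=(NK)^{-1/2},\qquad \alpha=\pi/(2K).$$

## II. Problem Setup

Let $K\ge3$. The signal shape $\mathbf h\in\mathbb R^K$ and the thresholds $\boldsymbol\tau\in\mathbb R^K$ are known, and $\theta\in[-\Delta,\Delta]$ is unknown. Put
$$\mathbf x(\theta)=\mathbf h\theta-\boldsymbol\tau,\qquad p(x)=q_0+(1-q_0-q_1)F_w(x/\sigma_w),$$
where $F_w(\cdot/\sigma_w)$ is the noise distribution function and $q_0,q_1$ are the flipping probabilities of the channel. The labeled data form a $K\times N$ matrix $\mathbf U$ of independent bits with $\Pr(u_{ij}=1)=p(x_i(\theta))$. The fraction of ones in row $i$ is $\eta_i$. The fusion center sees $\widetilde{\mathbf U}=\boldsymbol\Pi\mathbf U$.

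We take $\boldsymbol\Pi$ to be uniform and independent of $(\theta,\mathbf U)$. Our procedures ignore the order of the rows, so their guarantees hold for every fixed $\boldsymbol\Pi$. Our lower bounds on error hold a fortiori for the worst $\boldsymbol\Pi$.

Two assumptions are made throughout.

1. The noise density is positive and real analytic on $\mathbb R$, and $q_0+q_1<1$. The case $q_0+q_1>1$ follows by complementing the bits.
2. For a fixed $B\ge1$, the design $(\mathbf h,\boldsymbol\tau)$ belongs to
$$\mathcal D_K=\{\|\mathbf h\|_\infty\le B,\ \|\boldsymbol\tau\|_\infty\le B,\ \|\mathbf h\|^2\ge K/2\}.$$

All $x_i(\theta)$ then lie in $\mathcal X=[-X,X]$, where $X=B(\Delta+1)$. Fix $a,b>0$ with $a\le p'\le b$ and $|p''|\le b$ on $\mathcal X$. Positive constants $c,C,c_1,C_1,\dots$ and $N_0$ depend only on $p$, $B$ and $\Delta$.

Let $R_L(\mathbf h,\boldsymbol\tau)$ be the infimum of the radii $\rho$ for which some rule $\widetilde{\mathbf U}\mapsto(\hat\theta_1,\dots,\hat\theta_L)$ satisfies
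$$\Pr\nolimits_\theta\Big(\min_{l}|\hat\theta_l-\theta|\le\rho\Big)\ge0.9\quad\text{for all }\theta\in[-\Delta,\Delta].$$
The worst-case accuracy is $R_L=\sup_{\mathcal D_K}R_L(\mathbf h,\boldsymbol\tau)$. It will be compared with
$$r_L(\ell)=\min\left\{\frac1{L(NK)^{1/4}},\ \frac{\sqrt K}{L^2\sqrt N}+\frac{K^{1/4}}{L\sqrt{N\ell}}\right\}\tag{1}$$
at $\ell=1$ and $\ell=\ln K$.

## III. Preliminaries

### A. Labeled data

For a vector of levels $\mathbf x$, let $Q_{\mathbf x}$ be the law of the multiset of row sums. This multiset is a sufficient statistic for $\widetilde{\mathbf U}$, and $Q_{\mathbf x}$ is symmetric in the entries of $\mathbf x$.

For two Bernoulli laws, $\chi^2=(u-u')^2/(u'(1-u'))$. Since $1+\chi^2$ is multiplicative over independent bits, for $\mathbf x,\mathbf x'\in\mathcal X^K$ we get
$$\ln\big(1+\chi^2(Q_{\mathbf x}\|Q_{\mathbf x'})\big)\le CN\|\mathbf x-\mathbf x'\|^2.\tag{2}$$
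The same bound holds for the labeled laws, and hence for their Kullback–Leibler divergence.

With labels, $\sum_ih_i\eta_i$ has variance at most $\|\mathbf h\|^2/(4N)$, and its mean increases in $\theta$ with slope at least $a\|\mathbf h\|^2$. Projecting it onto the range of the mean and inverting gives an estimator with
$$\mathrm E(\hat\theta-\theta)^2\le C\epsilon^2.\tag{3}$$

### B. Bernstein polynomials

Let $\mathsf B_n\psi(u)=\mathrm E\,\psi(Z_0/n)$, where $Z_k\sim\mathcal B(n-k,u)$. If $\psi'$ is Lipschitz on $[0,1]$ and $n\ge2$, differentiation gives
$$(\mathsf B_n\psi)'(u)=\mathrm E\,\psi'\Big(\frac{Z_1+\xi_1}n\Big),\qquad(\mathsf B_n\psi)''(u)=\frac{n-1}n\,\mathrm E\,\psi''\Big(\frac{Z_2+\xi_1+\xi_2}n\Big),\tag{4}$$
where $\xi_1,\xi_2$ are independent and uniform on $[0,1]$. Both random arguments lie in $[0,1]$ and have mean squared distance at most $1/n$ from $u$. In particular, $\mathsf B_n\psi\to\psi$ in $C^2[0,1]$ whenever $\psi\in C^2[0,1]$.

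Fix $\psi_0\in C^2[0,1]$ with $\psi_0(p(x))=x^2$ on $\mathcal X$. Choose $N_0\ge4$ such that
$$(\mathsf B_n\psi_0\circ p)''\ge1\ \text{ on }\mathcal X\quad\text{for all }n\ge\lfloor N_0/2\rfloor.\tag{5}$$

### C. A sinusoid with quadrature thresholds

For $0<A\le1$, define
$$h_i=\sin\omega_i,\qquad\tau_i=-A\cos\omega_i,\qquad\omega_i=2\pi i/K+\alpha.\tag{6}$$
The vectors $(\sin\omega_i)$ and $(\cos\omega_i)$ are orthogonal with squared norm $K/2$, so this design is in $\mathcal D_K$. With $z_i(\beta)=A\cos(\omega_i-\beta)$, we have
$$\mathbf x(\theta)=\sqrt{1+\theta^2/A^2}\;\mathbf z(\beta_\theta),\qquad\beta_\theta=\arctan(\theta/A).$$
The unordered entries of $\mathbf z(\beta)$ depend only on $\sin K\beta$, because
$$\prod_{i=1}^K(y-z_i(\beta))=2^{1-K}A^K\big(T_K(y/A)-\sin K\beta\big).\tag{7}$$
Indeed, for $|\sin K\beta|<1$ both sides are monic with the same $K$ distinct roots, and the remaining cases follow by continuity.

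Moreover, $\|\mathbf x(\theta)-\mathbf z(\beta_\theta)\|\le\sqrt K\theta^2/A$. By (2), there is $c_1\le\min\{1,\Delta^2\}$ such that
$$\chi^2\big(Q_{\mathbf x(\theta)}\|Q_{\mathbf z(\beta_\theta)}\big)\le\tfrac1{100}\quad\text{whenever }\theta^2\le c_1A\epsilon.\tag{8}$$
The TV distance is then at most $1/20$. Thus the amplitude changes the phase to first order, but changes the envelope only to second order.

## IV. Estimation from Unlabeled Data

In this section, we first describe all exact ambiguities. We then prove the upper and lower bounds on $R_L$ and derive their consequences.

### A. Statistical identifiability

Call two distinct real amplitudes *ambiguous* if their level vectors are permutations of each other. Put $\theta_*=\boldsymbol\tau^{\rm T}\mathbf h/\|\mathbf h\|^2$ and $\mathbf x^*=\mathbf x(\theta_*)$.

**Proposition 1.** *Every ambiguous pair has the form $\theta_*\pm t$. If the multisets $\{(h_i,x_i^*)\}$ and $\{(-h_i,x_i^*)\}$ coincide, all such pairs are ambiguous. Otherwise at most $\lfloor(K-1)/2\rfloor$ pairs are ambiguous, and design (6) attains this number.*

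*Proof:* The first claim follows from
$$\|\mathbf x(\theta)\|^2=\|\mathbf x^*\|^2+\|\mathbf h\|^2(\theta-\theta_*)^2.\tag{9}$$
The pair $\theta_*\pm t$ is ambiguous exactly when
$$D(y,t)=\prod_i(y-x_i^*-th_i)-\prod_i(y-x_i^*+th_i)$$
vanishes for all $y$. By unique factorization, $D\equiv0$ if and only if the two multisets coincide. Otherwise, the coefficient of some power of $y$ is a nonzero polynomial in $t$ of degree at most $K$. With $k$ ambiguous pairs it has at least $2k+1$ roots, including $t=0$, so $2k+1\le K$.

For (6), $\theta_*=0$. By (7), the pair $\pm\theta$ is ambiguous exactly when $\sin K\beta_\theta=0$. This equation has $\lfloor(K-1)/2\rfloor$ solutions with $0<\beta_\theta<\pi/2$. ∎

Two candidates therefore always suffice when the levels are known exactly. The question is how accurate they can be for finite $N$.

### B. A list estimator for every design

The second moment uses a function that is curved everywhere. We place the curvature only where a pilot sample shows the levels to be. This reduces the slope of the function, and with it the variance.

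Let $n=\lfloor N/2\rfloor$ and $C_1=1+b\|\psi_0'\|_\infty$.

> **Algorithm 1** (parameters $\rho>0$, $\lambda\ge1$)
>
> 1. In each row, compute the fractions $\eta_i'$ and $\eta_i''$ of ones among the first $n$ and the next $n$ quantizers.
> 2. Set $\delta=4B\lambda/\sqrt n+2bB\rho$ and $\Omega=[0,1]\cap\bigcup_i[\eta_i'-\delta,\eta_i'+\delta]$. Let $W$ be the length $|\Omega|$.
> 3. Set $\psi_1(u)=\int_0^u|\Omega\cap[0,v]|\,dv$, $\ \psi=\psi_1+bW\psi_0$ and $\phi=\mathsf B_n\psi\circ p$.
> 4. With $G(t)=\frac1K\sum_i\phi(x_i(t))$ and $\hat G=\frac1K\sum_i\psi(\eta_i'')$, let $\mathcal E$ be the set of $t\in[-\Delta,\Delta]$ such that
> $$d\big(p(\mathbf x(t)),\boldsymbol\eta'\big)\le\lambda\sqrt{K/n},\qquad|G(t)-\hat G|\le\lambda C_1W/\sqrt{nK}.$$
> 5. Output a maximal subset of $\mathcal E$ whose points are at least $\rho$ apart.

**Proposition 2.** *There is a constant $C_2$ with the following property. Let $N\ge N_0$, $L\ge2$, $\lambda\ge1$ and $\rho=C_2\lambda r_L(1)$. For every design in $\mathcal D_K$ and every $\theta\in[-\Delta,\Delta]$, Algorithm 1 outputs at most $L$ points, and one of them is within $\rho$ of $\theta$ with probability at least $1-1/(2\lambda^2)$. In particular, $R_L\le3C_2r_L(1)$.*

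*Proof:* *Coverage.* We have $\mathrm E\|\boldsymbol\eta'-p(\mathbf x(\theta))\|^2\le K/(4n)$. Given $\boldsymbol\eta'$, the statistic $\hat G$ has mean $G(\theta)$. Its conditional variance is at most $C_1^2W^2/(4nK)$, because $\|\psi'\|_\infty\le C_1W$. So each condition in step 4 fails at $t=\theta$ with probability at most $1/(4\lambda^2)$. If $\theta\in\mathcal E$, maximality places an output point within $\rho$ of $\theta$.

*Curvature.* Since $0\le\psi_1'\le W$ and $\psi_1''=\mathbf 1_\Omega$ almost everywhere, (4) and (5) give, for $x\in\mathcal X$,
$$\phi''(x)\ge a^2(\mathsf B_n\psi_1)''(p(x))-bW+bW\ge0.$$
Hence $G$ is convex. Suppose that $p(x)$ is within $\delta/2$ of some $\eta_i'$. Since $\delta/2\ge2/\sqrt n$, the argument of $\psi_1''$ in (4) lies in $\Omega$ with probability at least $3/4$. Therefore $\phi''(x)\ge3a^2/8$.

Now let $t\in\mathcal E$. By the first condition in step 4, at most $K/(4B^2)$ indices $i$ have $p(x_i(t))$ farther than $2B\lambda/\sqrt n$ from every pilot value. The remaining indices satisfy $\sum h_i^2\ge K/4$. For each of them, $p(x_i(s))$ stays within $\delta/2$ of a pilot value while $|s-t|\le\rho$. With $c_2=3a^2/32$, it follows that
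$$G''(s)\ge c_2\quad\text{for all }s\in[-\Delta,\Delta]\text{ within }\rho\text{ of }\mathcal E.\tag{10}$$

*List size.* Suppose that $t_0<\dots<t_L$ lie in $\mathcal E$ and are at least $\rho$ apart. Let $j=\lfloor L/2\rfloor\ge L/3$. If $G'(t_j)\ge0$, then convexity and (10) give, for $0\le k<j$,
$$G'(t_{j+k})\ge c_2k\rho,\qquad G(t_{j+k+1})-G(t_{j+k})\ge c_2\big(k+\tfrac12\big)\rho^2.$$
Summing gives $G(t_{2j})-G(t_j)\ge c_2j^2\rho^2/2$. If $G'(t_j)<0$, the same argument to the left gives this bound for $G(t_0)-G(t_j)$.

On $\mathcal E$, however, $G$ varies by at most $2\lambda C_1W/\sqrt{nK}$, and $W\le\min\{1,2K\delta\}$. Hence
$$L^2\rho^2\le C\lambda\epsilon\min\big\{1,\ K\rho+K\lambda/\sqrt N\big\},\tag{11}$$
where $C$ does not depend on $C_2$. If the first term in (1) is the minimum, then $L^2\rho^2=C_2^2\lambda^2\epsilon$. Otherwise, $L^2\rho^2$ is at least each of $C_2\lambda\epsilon K\rho$ and $C_2^2\lambda^2\epsilon K/\sqrt N$. Both cases contradict (11) when $C_2$ is large. ∎

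### C. Invisibility of the phase

By (7), the phase of the sinusoid is lost exactly at multiples of $\pi/K$. We now show that it is lost almost entirely once the spacing $A/K$ of the levels is a logarithmic factor below the resolution $N^{-1/2}$. Applying (2) directly would require the spacing to be smaller by a factor $\sqrt K$.

**Proposition 3.** *There is $c_3\le1$ such that, if $A\le A_*:=\min\{1,\ c_3K/(\sqrt N\ln K)\}$, then*
$$\mathrm{TV}\big(Q_{\mathbf z(\beta)},Q_{\mathbf z(0)}\big)\le\frac1{20K}\quad\text{for every }\beta.$$

*Proof:* For $|s|<1$, let $y_1(s)<\dots<y_K(s)$ be the solutions of $T_K(y/A)=s$. Each $y_j$ moves monotonically across one of the $K$ intervals between consecutive points $A\cos(\pi k/K)$. Therefore
$$\int_{-1}^1\|\dot{\mathbf y}(s)\|_1\,ds=2A,\tag{12}$$
and any $m$ consecutive $y_j$ lie in an interval of length $\pi Am/K$. By (7), it suffices to bound the variation of $Q_{\mathbf y(s)}$ in $s$. Take $m=\lceil2\ln K\rceil$, which satisfies $3\le m\le\min\{K,3\ln K\}$.

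*Step 1: splitting the motion into local motions.* Fix $s$. For a block $J$ of consecutive indices, define
$$w_j^J=\frac{(-1)^{K-\max J}}{\prod_{k\in J\setminus\{j\}}(y_j-y_k)}\quad(j\in J),\qquad w_j^J=0\quad(j\notin J).$$
Up to a common sign, these are the coefficients of the divided difference on $J$. Hence
$$\sum_jw_j^Jf(y_j)=0\quad\text{for every polynomial }f\text{ of degree at most }|J|-2.\tag{13}$$
The recursion for divided differences becomes
$$\mathbf w^{[i,k]}=\frac{\mathbf w^{[i+1,k]}+\mathbf w^{[i,k-1]}}{y_k-y_i}.$$

Differentiating $\prod_k(y-y_k(s))=2^{1-K}A^K(T_K(y/A)-s)$ in $s$ and setting $y=y_j$ shows that $\dot{\mathbf y}=2^{1-K}A^K\mathbf w^{[1,K]}$. Iterating the recursion expresses $\dot{\mathbf y}$ as a nonnegative combination of vectors $\mathbf w^J$ with $|J|=m$. Every nonzero $w_j^J$ has sign $(-1)^{K-j}$, whatever $J$ is, so no cancellation occurs:
$$\dot{\mathbf y}=\sum_{|J|=m}\gamma_J\mathbf w^J,\qquad\gamma_J\ge0,\qquad\sum_{|J|=m}\gamma_J\|\mathbf w^J\|_1=\|\dot{\mathbf y}\|_1.\tag{14}$$

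*Step 2: each local motion is nearly invisible.* The function $p$ extends holomorphically to a complex neighborhood of $[-1,1]$. For $\mathrm{Re}\,\zeta>0$ we have $|\zeta|\le\mathrm{Re}\,\zeta+(\mathrm{Im}\,\zeta)^2/(2\,\mathrm{Re}\,\zeta)$. Thus, uniformly in $y\in[-1,1]$ and for small complex $u$,
$$|p(y+u)|+|1-p(y+u)|\le1+C|u|^2.$$
Choose $\kappa=c_4/\sqrt N$ so that the $N$th power of the left side is at most $e$ for $|u|\le2\kappa$. This power is the $\ell_1$ norm of the binomial mass function with complex parameter $p(y+u)$.

Fix a block $J$ of size $m$, and let $\bar y$ be one of its levels. Let $F(\mathbf u)$, $\mathbf u\in\mathbb C^J$, be the analytic continuation of the law of the multiset of $m$ row sums with levels $\bar y+u_j$. Then $F$ is symmetric, and $\|F(\mathbf u)\|_1\le e^m$ for $\|\mathbf u\|_\infty\le2\kappa$. Cauchy's estimate gives $\|\partial_jF(\mathbf u)\|_1\le e^m/\kappa$ for $\|\mathbf u\|_\infty\le\kappa$.

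Now set $u_j=y_j-\bar y$. If $c_3$ is small, then $\|\mathbf u\|_\infty\le3\pi c_3/\sqrt N\le e^{-2}\kappa$. Consequently
$$g(\zeta)=\sum_{j\in J}w_j^J(\partial_jF)(\zeta\mathbf u)$$
is holomorphic on $|\zeta|\le e^2$, where $\|g(\zeta)\|_1\le e^m\|\mathbf w^J\|_1/\kappa$.

The coefficient of $\zeta^{k-1}$ in $g$ is the derivative at $\mathbf u$, along $\mathbf w^J$, of the degree-$k$ homogeneous part of $F$. That part is symmetric, so it is a polynomial in the power sums $\sum_ju_j^l$ with $l\le k$. By (13), these have zero derivative along $\mathbf w^J$ when $l\le m-1$. Hence $g$ vanishes to order at least $m-1$ at the origin. The maximum principle applied to $g(\zeta)/\zeta^{m-1}$ gives
$$\|g(1)\|_1\le e^{2-m}\|\mathbf w^J\|_1/\kappa.$$
Merging in the other $K-m$ independent row sums cannot increase the $\ell_1$ norm. So the same bound holds for the derivative of $Q_{\mathbf y}$ along $\mathbf w^J$.

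*Step 3: summing.* By (14) and (12), and by continuity at $s=\pm1$,
$$\mathrm{TV}\big(Q_{\mathbf z(\beta)},Q_{\mathbf z(0)}\big)\le\frac{e^{2-m}A}\kappa\le\frac{e^2c_3}{c_4K\ln K}.$$
This is at most $1/(20K)$ when $c_3$ is small. ∎

### D. The lower bound

**Proposition 4.** *For all $N\ge1$, $K\ge3$ and $L\ge2$, some design of the form (6) satisfies $R_L(\mathbf h,\boldsymbol\tau)\ge c\,r_L(\ln K)$. This remains true if $\theta$ is known to be nonnegative, in which case it is identifiable.*

*Proof:* Suppose that $2L$ amplitudes are at least $\sigma$ apart, and that each gives a data law within TV distance $1/10$ of $Q_{\mathbf z(0)}$. A list with radius below $\sigma/2$ covers at most $L$ of them. Under $Q_{\mathbf z(0)}$, some amplitude is therefore covered with probability at most $1/2$. Under its own law it is covered with probability at most $0.6$. Hence $R_L(\mathbf h,\boldsymbol\tau)\ge\sigma/2$. We give two such families of nonnegative amplitudes.

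*First family.* Take $A=A_*$ and $2L$ equispaced amplitudes in $[0,\sqrt{c_1A_*\epsilon}]$. By (8) and Proposition 3, the TV condition holds. The resulting lower bound is
$$\frac cL\min\left\{(NK)^{-1/4},\ \frac{K^{1/4}}{\sqrt{N\ln K}}\right\}.\tag{15}$$
If $L>K/6$, then $\sqrt K/L^2\le6K^{1/4}/(L\sqrt{\ln K})$, and (15) already proves the claim.

*Second family.* Let $L\le K/6$ and $A_1=c_1\epsilon K^2/(4\pi L)^2$. For a positive integer $j$, consider
$$\theta_k=A\tan(\pi jk/K),\qquad0\le k<2L.$$
All angles used below lie in $[0,\pi/3]$, where $\tan\beta\le2\beta$. By (7), $Q_{\mathbf z(\beta_{\theta_k})}=Q_{\mathbf z(0)}$ exactly. So by (8) it suffices to check that $\theta_k^2\le c_1A\epsilon$.

- If $A_1\le1$, take $A=A_1$ and $j=1$. Then $\theta_k^2\le(4\pi AL/K)^2=c_1A\epsilon$. The spacing is at least $\pi A/K\ge cK\epsilon/L^2$.
- If $A_1>1$, take $A=1$ and $j=\lfloor\sqrt{A_1}\rfloor$. The angles are at most $\sqrt{c_1\epsilon}/2$, so $\theta_k^2\le c_1\epsilon$. The spacing is at least $\pi j/K\ge\sqrt{c_1\epsilon}/(8L)$.

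The resulting lower bound is
$$c\min\left\{\frac1{L(NK)^{1/4}},\ \frac{\sqrt K}{L^2\sqrt N}\right\}.\tag{16}$$
The larger of (15) and (16) is at least a constant times $r_L(\ln K)$. ∎

Propositions 2 and 4 give the main estimation result. For $N\ge N_0$ and $L\ge2$,
$$c\,r_L(\ln K)\le R_L\le C\,r_L(1).$$
The two sides agree up to constants if $L=O(K^{1/4})$ or $N\le K^2/\ln^2K$. In particular,
$$R_2\asymp\min\big\{(NK)^{-1/4},\ (K/N)^{1/2}\big\}.\tag{17}$$

For accuracy $\rho\le c/K$, two candidates thus require of order $K/\rho^2$ quantizers in the worst case. This is $K^2$ times the number that suffices with labels, by (3). For $N\le cK^3$, the lower bound in (17) holds for the single design with $A=1$. For larger $N$, the worst design depends on $N$, so (17) does not conflict with the convergence observed for fixed designs in [1].

### E. Optimality of the initial points

The initial points of [1] are obtained by solving (9):
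$$\hat\theta_{1,2}=\theta_*\pm\sqrt{\big(\|\mathbf m\|^2-\|\mathbf x^*\|^2\big)_+\big/\|\mathbf h\|^2},$$
where $m_i$ is $p^{-1}$ applied to a clipped version of $\eta_i$. We have inserted a positive part, and we clip to $p([-X-1,X+1])$, which is wider than the interval used in [1].

Then $m_i^2$ is a Lipschitz function of $\eta_i$ that is $C^2$ near $p(\mathcal X)$. Taylor's formula gives $\mathrm E\,m_i^2=x_i(\theta)^2+O(1/N)$, and $\mathrm{Var}\,m_i^2=O(1/N)$. With probability at least $0.9$, the radicand is therefore within $C(1/N+\epsilon)$ of $(\theta-\theta_*)^2$. Since $|\sqrt u-\sqrt v|\le\sqrt{|u-v|}$, the two points achieve radius
$$C\big(N^{-1/2}+(NK)^{-1/4}\big).$$
By Proposition 4, this is the optimal order for $K\le N\le K^3$. In that range no refinement, including exact maximum likelihood, can improve the worst-case rate of the initial points.

### F. Information carried by the labels

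Let $\mathcal I$ be the supremum, over $\mathcal D_K$ and over all priors on $[-\Delta,\Delta]$, of
$$I(\theta;\boldsymbol\Pi\mid\widetilde{\mathbf U})=I(\theta;\mathbf U)-I(\theta;\widetilde{\mathbf U}).$$

**Proposition 5.** *For $N\ge N_0$,*
$$\tfrac14\ln\Big(K\min\Big\{N,\frac{K^2}{\ln^2K}\Big\}\Big)-C\ \le\ \mathcal I\ \le\ \tfrac14\ln\big(K\min\{N,K^2\}\big)+C.$$

*Proof:* Let $V$ be the index of the cell containing $\theta$ in a partition into intervals of length at most $\epsilon$. By the labeled form of (2), amplitudes in one cell have bounded Kullback–Leibler divergence. Therefore
$$I(\theta;\widetilde{\mathbf U}\mid V)\le I(\theta;\mathbf U\mid V)\le C.\tag{18}$$

*Upper bound.* Take $V=\lfloor\theta/\epsilon\rfloor$. Then $I(\theta;\mathbf U)\le H(V)+C$ and $I(\theta;\widetilde{\mathbf U})\ge H(V)-H(V\mid\widetilde{\mathbf U})$. It suffices to bound $H(V\mid\widetilde{\mathbf U})$.

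Let $M=(K\min\{N,K^2\})^{1/4}$ and $L=\lceil2M\rceil$. Since $M\ge K^{1/4}$, formula (1) gives $r_L(1)\le2\epsilon$. For each $j\ge0$, apply Proposition 2 with $\lambda=2^j$. It yields a data-dependent set of at most $C2^jM$ integers that misses $V$ with probability at most $4^{-j}$. Let $j^*$ be the first $j$ whose set contains $V$. Then $\Pr(j^*>j)\le4^{-j}$, so
$$H(V\mid\widetilde{\mathbf U})\le H(j^*)+\mathrm E\ln(C2^{j^*}M)\le\ln M+C.$$

*Lower bound.* Take design (6) with $A=A_*$, and let $\theta$ be uniform on $[0,\Theta]$, where $\Theta=\sqrt{c_1A_*\epsilon}$. By (3) and the maximum entropy property of the Gaussian law,
$$I(\theta;\mathbf U)\ge\ln(\Theta/\epsilon)-C.$$
This is the claimed quantity up to a constant, so it remains to show that $I(\theta;\widetilde{\mathbf U})\le C$.

Let $V$ index $M'=\lceil\Theta/\epsilon\rceil\le K$ equal cells. Consider any data-dependent set of $k\ge1$ cells. If the data were drawn from $Q_{\mathbf z(\beta_\theta)}$, then by Proposition 3 the set would contain $V$ with probability at most
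$$k/M'+1/(20K)\le2k/M'.$$
By (8) and the Cauchy–Schwarz inequality, the true probability is at most $2\sqrt{k/M'}$.

Let $\nu$ be the rank of $V$ when the cells are sorted by decreasing posterior probability. We have shown that $\Pr(\nu\le k)\le2\sqrt{k/M'}$. The posterior probability of $V$ is at most $1/\nu$. Hence
$$I(V;\widetilde{\mathbf U})\le\mathrm E\ln(M'/\nu)\le\int_0^\infty2e^{-u/2}\,du=4.$$
Together with (18), this gives $I(\theta;\widetilde{\mathbf U})\le C$. ∎

## V. Detection from Unlabeled Data

In this section, $K$ is fixed. We show that the sinusoid is exactly the worst design for detecting a weak signal.

### A. A sharp three-point inequality

**Proposition 6.** *For all $\mathbf x,\mathbf g\in\mathbb R^K$ and $s,t>0$,*
$$\frac{d(\mathbf x+s\mathbf g,\mathbf x)^2}{s^2}+\frac{d(\mathbf x-t\mathbf g,\mathbf x)^2}{t^2}\ge2\sin^2\!\alpha\;\|\mathbf g\|^2.\tag{19}$$
*Equality holds for design (6) with $\mathbf x=\mathbf x(0)$, $\mathbf g=\mathbf h$ and $s=t=2A\tan\alpha$.*

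*Proof:* Relabel the coordinates so that $\mathbf x$ is nonincreasing. Let $\boldsymbol\Pi$ and $\boldsymbol\Pi'$ attain the two distances, and put
$$\mathbf u=(\mathbf x-\boldsymbol\Pi\mathbf x)/s,\qquad\mathbf u'=(\mathbf x-\boldsymbol\Pi'\mathbf x)/t.$$
The left side of (19) is $\|\mathbf g+\mathbf u\|^2+\|\mathbf g-\mathbf u'\|^2$.

The partial sums $S_k$ and $S_k'$ of $\mathbf u$ and $\mathbf u'$ are nonnegative and vanish at $k=0,K$. Nonnegativity gives $\|\mathbf u\|^2\le2\sum_kS_k^2$, and likewise for $\mathbf u'$. The discrete Wirtinger inequality [16] states that $\sum_k(f_k-f_{k-1})^2\ge4\sin^2\!\alpha\sum_kf_k^2$ whenever $f_0=f_K=0$. Hence
$$\|\mathbf u+\mathbf u'\|^2\ge4\sin^2\!\alpha\sum_k(S_k+S_k')^2\ge2\sin^2\!\alpha\,\big(\|\mathbf u\|^2+\|\mathbf u'\|^2\big).$$
This is the angle bound for the Schur cone [13].

With $\mathbf v_\pm=(\mathbf u'\pm\mathbf u)/2$, the last inequality reads $\|\mathbf v_+\|\ge\tan\alpha\,\|\mathbf v_-\|$. The left side of (19) therefore equals
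$$2\|\mathbf g-\mathbf v_-\|^2+2\|\mathbf v_+\|^2\ge2\big(\|\mathbf g\|-\|\mathbf v_-\|\big)^2+2\tan^2\!\alpha\,\|\mathbf v_-\|^2\ge2\sin^2\!\alpha\,\|\mathbf g\|^2.$$

For equality, let $\theta=2A\tan\alpha$ in design (6). By (7), the vectors $\mathbf z(\pm2\alpha)$ are permutations of $\mathbf x(0)$. Also,
$$\|\mathbf x(\pm\theta)-\mathbf z(\pm2\alpha)\|^2=\tfrac K2\big[A^2(1-\cos2\alpha)^2+(\theta-A\sin2\alpha)^2\big]=\theta^2\|\mathbf h\|^2\sin^2\!\alpha.\tag{20}$$
This gives the reverse inequality in (19). ∎

### B. The worst-case loss in error exponent

Consider testing amplitude $0$ against a known amplitude $\theta$, with equal priors. Let $E(\theta)$ and $\widetilde E(\theta)$ be the limits of $-N^{-1}\ln(\text{Bayes error})$ as $N\to\infty$, with and without labels.

For one polarity, $\widetilde E$ can vanish, because $0$ and $\theta$ may be ambiguous. The next result shows exactly how much is left for the better polarity.

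**Proposition 7.** *For every fixed $K\ge3$,*
$$\lim_{\theta\downarrow0}\ \inf_{\mathcal D_K}\ \max\left\{\frac{\widetilde E(\theta)}{E(\theta)},\ \frac{\widetilde E(-\theta)}{E(-\theta)}\right\}=\sin^2\frac\pi{2K}.$$

*Proof:* Let $P$ and $P'$ be the laws of one column of $\mathbf U$ under levels $\mathbf x$ and $\mathbf x'$. Their Chernoff information is
$$\mathsf C(\mathbf x,\mathbf x')=\max_{0\le s\le1}\Big(-\ln\sum P^sP'^{\,1-s}\Big).$$
By Chernoff's theorem [17], this is the Bayes error exponent for i.i.d. samples, so $E(\theta)=\mathsf C(\mathbf x(0),\mathbf x(\theta))$.

Without labels, each hypothesis is a uniform mixture of $K!$ such laws. The Bayes error is then within factors depending only on $K$ of the largest pairwise Bayes error. Thus
$$\widetilde E(\theta)=\min_{\boldsymbol\Pi}\mathsf C\big(\boldsymbol\Pi\mathbf x(0),\mathbf x(\theta)\big).$$

Let $\Lambda=2\arcsin\sqrt p$. Taking $s=1/2$ gives
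$$\mathsf C(\mathbf x,\mathbf x')\ge-\sum_i\ln\cos\frac{\Lambda(x_i)-\Lambda(x_i')}2\ge\tfrac18\|\Lambda(\mathbf x)-\Lambda(\mathbf x')\|^2.\tag{21}$$
A Taylor expansion shows that the objective defining $\mathsf C$ equals $\frac12s(1-s)\|\Lambda(\mathbf x)-\Lambda(\mathbf x')\|^2+O(\|\mathbf x-\mathbf x'\|^3)$, uniformly in $s$ and on $\mathcal X^K$. Hence
$$\mathsf C(\mathbf x,\mathbf x')=\tfrac18\|\Lambda(\mathbf x)-\Lambda(\mathbf x')\|^2+O(\|\mathbf x-\mathbf x'\|^3).\tag{22}$$

Put $g_i=\Lambda'(-\tau_i)h_i$. Uniformly over $\mathcal D_K$, we have $\|\mathbf g\|\ge c$ and
$$\Lambda(\mathbf x(\pm\theta))=\Lambda(\mathbf x(0))\pm\theta\mathbf g+O(\theta^2).$$
By (22), $8E(\pm\theta)=\theta^2\|\mathbf g\|^2+O(\theta^3)$. By (21) and Proposition 6,
$$8\max_\pm\widetilde E(\pm\theta)\ge\theta^2\|\mathbf g\|^2\sin^2\!\alpha-O(\theta^3).$$
This proves that the lower limit is at least $\sin^2\alpha$.

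For the converse, take design (6) with $A=\theta/(2\tan\alpha)$. All levels are $O(\theta)$, so $\Lambda$ is affine on them up to $O(\theta^2)$. By (20) and (22), both ratios are at most $\sin^2\alpha+O(\theta)$. ∎

For $K=20$, the length simulated in [1], $1/\sin^2(\pi/40)\approx162$. In the sense of weak-signal error exponents, the worst design needs about 162 times as many quantizers without labels, for either polarity and any detector. No design in $\mathcal D_{20}$ needs a larger factor for both polarities.

## VI. Conclusion

We have studied the worst-case price of losing the time labels in the model of [1], over bounded designs with signal power bounded below. For $N\ge N_0$, two candidates achieve accuracy of order $\min\{(NK)^{-1/4},(K/N)^{1/2}\}$ and no better. The labels then hold at most $\frac34\ln K+O(1)$ nats about the amplitude. For weak signals, the better polarity retains a fraction $\sin^2(\pi/2K)$ of the detection exponent in the worst case. A sinusoid with quadrature thresholds exhibits each of these limits, because losing the labels hides its phase.

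Three questions remain open. For $L\gg K^{1/4}$ and $N\gg K^2/\ln^2K$, our bounds on $R_L$ differ by a factor of up to $\sqrt{\ln K}$. The least admissible $N_0$ has not been determined. Finally, we have not shown whether joint maximum likelihood attains the rate of Algorithm 1.
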